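\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\del}{del}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Problem}[Theorem]{Problem}
\numberwithin{equation}{section}

\begin{document}
\title{\bf Exact Recovery Implies Stable Recovery in Convex Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

An estimation procedure can fail because the data are noisy, or because the sample is too small to tell the members of the class apart. This article is about the second source of error.

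Let $F\subset L_2(\mu)$ be a convex class of functions on a probability space $(\Omega,\mu)$, put $H=F-F$, and let $X_1,X_2,\dots$ be independent with law $\mu$. We write $\|\cdot\|$ for the $L_2(\mu)$ norm. A sample can tell two functions apart in a weak sense or in a strong one.

\begin{Definition}
Let $\cV(N,m,r)$ be the event that every $h\in H$ with $\|h\|>r$ satisfies
$$
|\{i\le N: h(X_i)\ne0\}|\ge m.
$$
Let $\cS(N,m,r,\tau)$ be the event that every such $h$ satisfies
$$
|\{i\le N: |h(X_i)|>\tau\|h\|\}|\ge m.
$$
Set $\rho(N,m)=\inf\{r>0:\Pr(\cV(N,m,r))\ge1/2\}$.
\end{Definition}

The \emph{version space} of $f_0\in F$ consists of the members of $F$ that coincide with $f_0$ on the sample. Thus $\cV(N,1,r)$ says that all version spaces have diameter at most $r$, and $\cV(N,m,r)$ says that this survives the removal of any $m-1$ sample points. These events concern exact data only. To handle noise one uses $\cS$, which leads to a lower bound on the quadratic part of the empirical excess loss.

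The standard route to $\cS$ is the small-ball method \cite{KM,Men-LwC,Men,Men-ext,Tropp}.

\begin{Definition}
For $0<\kappa\le1$ and $\beta>0$, the class $H$ satisfies the $(\kappa,\beta)$ small-ball condition if $\Pr(|h(X)|<\kappa\|h\|)\le\beta$ for every $h\in H$.
\end{Definition}

Linear functionals of a centred log-concave vector satisfy this for every $\kappa$, with $\beta=2\kappa$. For an isotropic vector with independent coordinates of bounded density one may also take $\beta$ proportional to $\kappa$, however heavy the tails are \cite{RV}.

Our benchmark is the estimate on which Mendelson's theory of general loss functions \cite{Men} rests. Let $r_Q$ be the infimum of the radii $r$ for which
$$
\max\Big\{\E\sup_{h\in H,\,\|h\|\le r}G_h,\ \ \E\sup_{h\in H,\,\|h\|\le r}\Big|\frac1{\sqrt N}\sum_{i=1}^N\eps_ih(X_i)\Big|\Big\}\le c\kappa r\sqrt N ,
$$
where $(G_h)$ is the canonical gaussian process, the $\eps_i$ are independent random signs and $c$ is a small absolute constant.

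\begin{Theorem}[{\cite[Corollary 4.5]{Men}}]\label{thm:bench}
If $H$ satisfies the $(\kappa,1/2)$ small-ball condition and $r>2r_Q$, then $\cS(N,N/8,r,\kappa/4)$ has probability at least $1-2\exp(-cN)$.
\end{Theorem}

Since $\cS$ implies $\cV$, the parameter $r_Q$ bounds the diameter of the version spaces. In \cite{Men} it is viewed as a proxy for that diameter, and it is suggested that the diameter is what governs empirical risk minimization (ERM) when the noise is low. The proofs, however, go in one direction only, and $r_Q$ can exceed $\rho$ by an arbitrary factor even in a subgaussian class (Section \ref{sec:examples}). One is led to ask whether the proxy is needed at all.

\begin{Problem}\label{prob}
Does $\cV$ imply $\cS$? In other words, if the version spaces are small, for whatever reason, must the sample separate the class stably, with a constant $\tau$ that does not depend on the class?
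\end{Problem}

For a fixed sample there is no such implication. Exact recovery does imply \emph{some} stability \cite{Flinth}, but an invertible matrix can be arbitrarily ill-conditioned. For gaussian measurements the two thresholds are known to agree, because both can be computed from a mean width \cite{Gordon,ALMT,Tropp}. Universality transfers this to matrices with independent entries, up to an error that is small relative to the ambient dimension \cite{OT}. For a general measure there is no such formula, and the known estimates, for example \cite{Men-diam}, deduce $\cV$ from $\cS$. Moreover, noisy and noise-free sample complexities can be far apart, as they are in certain linear models on the discrete cube \cite{Wein}.

\subsection{The main results}

We show that the answer to Problem \ref{prob} is positive for every convex class and every measure satisfying a suitable small-ball condition. Almost nothing is lost in the sample size, the radius or the probability.

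Let $0<\eps\le1/2$ and let $1\le m\le N$ be integers. Put
\begin{equation}\label{eq:param}
\eta=m/N,\qquad N'=\lceil(1+\eps)N\rceil,\qquad \tau=c\,\eps^{11}\eta^3,
\end{equation}
and choose $\beta$ and $m'$ in either of the following ways:
\begin{description}
\item[(a)] $\beta=(\eta/2)^{C/\eps^4}$ and $m'=m$;
\item[(b)] $\beta=c\,\eps^3\eta$ and $m'=\lceil c\,\eps^5m/\log(2/\eta)\rceil$.
\end{description}

\begin{Theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, with either choice, the following is true. If $F$ is convex and $H$ satisfies the $(\kappa,\beta)$ small-ball condition, then for every $r>0$,
$$
\Pr\big(\cS(N',m',(1+\eps)r,\tau\kappa)\big)\ \ge\ \Pr\big(\cV(N,m,r)\big)-\eps .
$$
\end{Theorem}

The inclusion $\cS(N,m,r,\tau)\subset\cV(N,m,r)$ is trivial. Choice (a) therefore says that exact and stable separation have \emph{the same threshold}, up to a factor $1+\eps$. When $m$ is proportional to $N$, the constants $\beta$ and $\tau$ are free of $N$, the dimension and the class. Choice (b) gives up part of $m$ in return for a small-ball assumption of the optimal order: for fixed $\eps$ it is enough that $\beta$ be a small multiple of $\eta$, and the conclusion can fail when $\beta=5\eta$.

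Theorem \ref{thm:main} follows from a statement in which there is neither a norm nor a convexity assumption. It says that approximate zeros on a random sample can be made exact.

\begin{Theorem}\label{thm:core}
There are absolute constants $c,C>0$ such that, with either choice, the following is true. Let $G$ be a nonempty class of functions with $\Pr(|g(X)|<1)\le\beta$ for every $g\in G$. Then
\begin{align*}
&\Pr\Big(\exists h\in G+\eps\conv(G-G):\ |\{i\le N:h(X_i)\ne0\}|<m\Big)\\
&\qquad\ge\Pr\Big(\exists g\in G:\ |\{i\le N':|g(X_i)|>\tau\}|<m'\Big)-\eps .
\end{align*}
\end{Theorem}

Here are three consequences.
\begin{itemize}
\item In the error bounds for ERM with a general loss, $r_Q$ can be replaced by $\rho$ (Section \ref{sec:error}). Take $m=\lfloor N/8\rfloor$. Up to constants and a doubling of the sample, the resulting parameter is never larger than $r_Q$. It can be arbitrarily smaller than $r_Q$, and also than the gaussian fixed point that Bartl and Mendelson \cite{BM} attain with a different procedure.
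\item If $X$ is isotropic and $H$ is the unit ball of $\ell_1^d$, then $\cV$ is the width property of compressed sensing, with erasures, while $\cS$ implies the robust width property of \cite{CM}. For matrices with independent, identically distributed rows that satisfy the small-ball condition, the first property gives the second.
\item Theorem \ref{thm:core} may be applied to the rescaled residuals $(x,y)\mapsto f(x)-y$. It then turns an approximate fit of random data by $F$ into an exact fit by $F+\eps(F-F)$, with the same number of exceptional points. This step is a recognized difficulty in random feasibility problems. For ellipsoid fitting, Koehler and Sohn \cite{KS} carry it out with no exceptional points by using independence of the coordinates, and they exhibit obstructions in its absence.
\end{itemize}

Our small-ball assumption is stronger than the one in \cite{Men}, where any $\beta<1$ is allowed; as noted, this cannot be avoided. We do not claim that the exponents in \eqref{eq:param} are optimal, and we do not improve the multiplier parameter that governs high-noise problems.

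\subsection{Some notation}

The letters $c,C,c_1,\dots$ denote positive absolute constants, and $[n]=\{1,\dots,n\}$. The restriction of a vector $x$ to a set $J$ of coordinates is $x_J$. We write $\Ent$, $I(\cdot\,;\cdot)$ and $\KL$ for entropy, mutual information and relative entropy. Their standard properties, and the bounded differences inequality, can be found in \cite{BLM}.

Functions are defined at every point of $\Omega$. As is customary, all events and selections are assumed to be measurable. Theorem \ref{thm:main} remains true, with the same proof, if $\|\cdot\|$ is any seminorm on the span of $H$.

\subsection{The organization of the article}

Section \ref{sec:scheme} describes the argument and Section \ref{sec:prelim} contains the lemmas it requires. The two theorems are proved in Section \ref{sec:proof}. Error estimates are derived in Section \ref{sec:error}, and Section \ref{sec:examples} shows which features of the results are necessary.

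\section{The general scheme}\label{sec:scheme}

Call a finite sequence of points \emph{flat} if some $g\in G$ satisfies $|g|\le\tau$ at all of them. We will show that on a flat random sample, $\conv(G-G)$ can take \emph{every} small vector of values, once a few points have been deleted. The small values of $g$ can then be cancelled exactly. A property of this kind is known in compressed sensing as a quotient property, and it is used there to pass from exact to noisy data \cite{Woj,GKKMR}. In those works it is established for particular classes and ensembles. Here it is a consequence of the failure of stability.

The following standard fact reduces the task to one about signs.

\begin{Lemma}\label{lem:orthant}
Let $K\subset\R^J$ be convex and let $a>0$. Assume that for every $y\in\{-1,1\}^J$ there is $x\in K$ with $y_ix_i\ge a$ for all $i\in J$. Then $[-a,a]^J\subset K$.
\end{Lemma}

\begin{proof}
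The convex hull of these finitely many points is compact, and its support function is at least $a\|\cdot\|_1$.
\end{proof}

The case $m=1$ is easy. Suppose that $(X_i)_{i\le N}$ is flat, with witness $g_0$. For each $i$ choose a witness $g_i$ for $(X_j)_{j\ne i}$, without looking at $X_i$. Outside an event of probability $N\beta$, we have $|g_i(X_i)|\ge1$ for every $i$. If $\tau\le1/(4N)$, the functions $N^{-1}\sum_i\pm(g_i-g_0)$ satisfy the assumption of Lemma \ref{lem:orthant} with $a=1/(2N)$. This proves Theorem \ref{thm:core} for $m=1$, even with $N'=N$, $\beta=\eps/N$ and $\tau=\eps/(4N)$.

Two obstacles stand between this argument and a bound that is free of $N$.
\begin{itemize}
\item Averaging $N$ functions costs a factor $N$. One must use a bounded number of large blocks instead, and realize \emph{all} sign patterns on nearly \emph{all} of each block. A function chosen without looking at a block is large on most of it, but its signs there are not under our control. Theorems of Elton type \cite{Elton,Pajor,MV} only provide some proportional subset of the block.
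\item When $m'>1$, the flat part of the sample is selected after the sample has been seen. Its points are no longer independent, nor distributed according to $\mu$.
\end{itemize}
Both are overcome by entropy arguments, and both use the $\eps N$ additional points. The general idea that the failure of a uniform law forces random samples to be shattered goes back to Talagrand \cite{Tal}.

\section{Preliminary estimates}\label{sec:prelim}

Consider a family of finite sets that contains $\emptyset$ and is closed under taking subsets. Let $\del(J)$ be the least number of points one must delete from $J$ to obtain a member of the family. The function $\del$ is increasing, and adding one point changes it by at most $1$.

\subsection{Shattering almost all of a random set}

We start with a weighted form of Pajor's version of the Sauer--Shelah lemma \cite{Pajor}, proved by the same induction.

\begin{Lemma}\label{lem:pajor}
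Let $\nu=\nu_1\otimes\dots\otimes\nu_u$ be a product measure on $\Sigma^u$, where $\Sigma$ is finite. For each $i$ let $a_i\ne a_i'$ be letters with $\nu_i(a_i),\nu_i(a_i')\ge p$. Say that $B\subset\Sigma^u$ shatters $T\subset[u]$ if the projection of $B$ onto $T$ contains $\prod_{i\in T}\{a_i,a_i'\}$. If $\nu(B)>0$ and $T$ contains each index independently with probability $p$, then, for the family of shattered sets,
$$
\E\del(T)\le\sqrt{\tfrac u2\log(1/\nu(B))}.
$$
\end{Lemma}

\begin{proof}
We first show, by induction on $u$, that $\Pr(B\text{ shatters }T)\ge\nu(B)$ for every $B$. The case $u=0$ is trivial. Let $B_a=\{x\in\Sigma^{u-1}:(x,a)\in B\}$, $U=\bigcup_aB_a$ and $V=B_{a_u}\cap B_{a_u'}$. If $U$ shatters $T'\subset[u-1]$ then so does $B$, and if $V$ shatters $T'$ then $B$ shatters $T'\cup\{u\}$. The induction step follows by integrating the pointwise inequality
$$
\sum_a\nu_u(a)\IND_{B_a}\le(1-p)\IND_U+p\IND_V .
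$$
By the bounded differences inequality,
$$
\nu(B)\le\Pr(\del(T)=0)\le\exp\big(-2(\E\del(T))^2/u\big).\qedhere
$$
\end{proof}

The next lemma deals with the first obstacle. In it, the support of a random vector is uniformly distributed, and nothing is assumed about its signs.

\begin{Lemma}\label{lem:free}
Let $\sigma$ be a random vector in $\{0,1,-1,*\}^q$ for which the variables $b_i=\IND_{\{\sigma_i\ne0\}}$ are independent and uniform on $\{0,1\}$. Put $\delta=q^{-1}\sum_i\Pr(\sigma_i=*)$. Call $J\subset[q]$ \emph{free} if there are signs $(e_i)_{i\in J}$ such that $\sigma_J$ takes every value in $\prod_{i\in J}\{0,e_i\}$ with positive probability. If $J$ is a uniformly chosen subset of cardinality $s\ge1$, then, for the family of free sets,
$$
\E\del(J)\le Cs\big(\delta+(s/q)^{1/3}\big).
$$
\end{Lemma}

\begin{proof}
Put $u=16s$. We may assume that $u\le q/8$, since $\del(J)\le s$. Let $v=\lfloor(q/u)^{2/3}\rfloor$, so that $uv\le q(u/q)^{1/3}\le q/2$.

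\emph{Step 1: conditioning makes the coordinates almost independent.} This is the pinning argument of \cite{Mon,RT}. Let $\pi$ be a uniform permutation of $[q]$, independent of $\sigma$, and set
$$
t_j=\Ent\big(\sigma_{\pi(j+1)}\,\big|\,\pi,\sigma_{\pi(1)},\dots,\sigma_{\pi(j)}\big).
$$
Conditioning reduces entropy, so by symmetry $(t_j)$ is non-increasing. It takes values in $[0,\log4]$. Hence there is $j\in\{0,u,\dots,(v-1)u\}$ with $t_j-t_{j+u}\le(\log4)/v$.

Let $P=\pi([j])$ and $W=\pi([j+u]\setminus[j])$. Given $\pi$ and $\sigma_P$, denote by $\nu_i$ the conditional law of $\sigma_i$, by $\nu_W$ that of $\sigma_W$, and by $B$ the support of $\nu_W$. Put $\nu=\bigotimes_{i\in W}\nu_i$. Since $\log(1/\nu(B))\le\KL(\nu_W\|\nu)$, the chain rule gives
\begin{equation}\label{eq:pin}
\E\log\frac1{\nu(B)}\le ut_j-\sum_{l=0}^{u-1}t_{j+l}\le\frac{u\log4}v .
\end{equation}

\emph{Step 2: few coordinates degenerate.} Call $i\in W$ good if $|\nu_i(0)-1/2|\le1/8$ and $\nu_i(*)\le1/8$. For a good $i$ there is a sign $e_i$ with $\nu_i(0),\nu_i(e_i)\ge1/8$.

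For a fixed $P$, the independence of the $b_i$ implies that
$$
\sum_{i\notin P}I(b_i;\sigma_P)\le\Ent(\sigma_P)\le j\log4 .
$$
By Pinsker's inequality, $\Pr(|\nu_i(0)-1/2|>1/8)\le32I(b_i;\sigma_P)$. Given $P$, each of $\pi(j+1),\dots,\pi(j+u)$ is uniform on a set of at least $q/2$ indices. Also, $\E\nu_{\pi(j+l)}(*)=\delta$ for $1\le l\le u$. Thus the expected number of indices in $W$ that are not good is at most
\begin{equation}\label{eq:bad}
u\big(8\delta+64(\log4)\,uv/q\big).
\end{equation}

\emph{Step 3: thinning.} Let $T$ contain each index of $W$ independently with probability $1/8$. Delete the indices that are not good, and apply Lemma \ref{lem:pajor} to the projection of $B$ onto the good ones, with the letters $0$ and $e_i$. That projection has product measure at least $\nu(B)$, and every set it shatters is free. By \eqref{eq:pin}, \eqref{eq:bad} and Jensen's inequality,
$$
\E\del(T)\le Cu\big(\delta+uv/q+v^{-1/2}\big)\le C's\big(\delta+(s/q)^{1/3}\big).
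$$
The cardinality $|T|$ is binomial with mean and median $2s$, and given $|T|$ the set $T$ is uniformly distributed. Since $\del$ is increasing, $\E\del(J)\le2\E\del(T)$.
\end{proof}

\subsection{A small-ball estimate for a selected subsample}

Turning to the second obstacle, we show that a selected point still avoids small sets, provided that enough of the other selected points remain unseen.

\begin{Lemma}\label{lem:fresh}
Let $(Z_1,\dots,Z_n)$ be exchangeable, with density at most $e^\Lambda$ relative to $\mu^n$. Let $0\le j<n$, and for each $z\in\Omega^j$ let $A(z)\subset\Omega$ satisfy $\mu(A(z))\le\beta$. Then for every $\lambda>0$,
$$
\Pr\big(Z_{j+1}\in A(Z_1,\dots,Z_j)\big)\le\frac1\lambda\Big(\frac\Lambda{n-j}+\beta(e^\lambda-1)\Big).
$$
\end{Lemma}

\begin{proof}
Let $d_j$ be the expected relative entropy, with respect to $\mu$, of the law of $Z_{j+1}$ given $Z_1,\dots,Z_j$. By exchangeability and the convexity of relative entropy, $0\le d_0\le\dots\le d_{n-1}$. By the chain rule the sum of these numbers is at most $\Lambda$, and so $d_j\le\Lambda/(n-j)$. For every probability measure $\nu$, the variational formula for relative entropy gives
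$$
\lambda\nu(A)\le\KL(\nu\|\mu)+\log\int e^{\lambda\IND_A}d\mu\le\KL(\nu\|\mu)+\mu(A)(e^\lambda-1).
$$
Apply this conditionally and take expectations.
\end{proof}

\section{From approximate zeros to exact ones}\label{sec:proof}

Throughout this section, $\Pr(|g(X)|<1)\le\beta$ for every $g\in G$, and flatness refers to the level $\tau$.

\subsection{A cube in the coordinate projection}

\begin{Theorem}\label{thm:cube}
Let $Z=(Z_1,\dots,Z_n)$ be as in Lemma \ref{lem:fresh}. Let $1\le k<n$, $n'=n-k$ and $0<\theta\le1$. Assume that for some $\lambda>0$,
\begin{equation}\label{eq:cond}
\frac1\lambda\Big(\frac{2\Lambda}k+\beta(e^\lambda-1)\Big)\le\theta,
\qquad\text{and that}\qquad
\tau\le a:=\frac{\theta^3k}{16n}.
\end{equation}
There is a random set $E\subset[n']$ with $\E\big(|E|\IND_{\{Z\text{ is flat}\}}\big)\le C\theta n'$ such that, whenever $Z$ is flat,
$$
[-a,a]^{[n']\setminus E}\subset\big\{(w(Z_i))_{i\in[n']\setminus E}:w\in\conv(G-G)\big\}.
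$$
\end{Theorem}

\begin{proof}
Fix a rule that assigns a function $g[z]\in G$ to every finite sequence $z$, in such a way that $|g[z]|\le\tau$ on $z$ whenever $z$ is flat. Note that subsequences of a flat sequence are flat.

Let $q=\lceil k/2\rceil$ and $s=\max\{1,\lfloor\theta^3q\rfloor\}$. Then $\theta^3k/4\le s\le k$. Partition $[n']$ into $L=\lceil n'/s\rceil\le n/s$ nonempty blocks of cardinality at most $s$. We have $\tau\le a\le1/(4L)$.

Fix a block $J$ and put $U=[n']\setminus J$. Call $J'\subset[n]\setminus U$ \emph{controlled} if for every $y\in\{-1,1\}^{J'}$ there is $w\in G-G$ with
\begin{equation}\label{eq:control}
y_iw(Z_i)\ge1-\tau\quad(i\in J'),\qquad|w(Z_i)|\le2\tau\quad(i\in U).
\end{equation}
Let $\Delta(J')$ be the least number of deletions that make $J'$ controlled. We claim that
\begin{equation}\label{eq:block}
\E\big(\Delta(J)\IND_{\{Z\text{ is flat}\}}\big)\le C\theta|J|.
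\end{equation}

Suppose first that $s=1$ and $J=\{i\}$. By Lemma \ref{lem:fresh} and \eqref{eq:cond}, $|g[Z_U](Z_i)|\ge1$ with probability at least $1-\theta$. If that happens and $Z$ is flat, the two functions $\pm(g[Z_U]-g[Z])$ show that $J$ is controlled.

Suppose next that $s\ge2$, so that $s\le\theta^3q$. Complete $J$ to a set $Q$ of cardinality $q$ using indices larger than $n'$. Let $b$ be uniform on $\{0,1\}^Q$ and independent of $Z$, and put
$$
g_b=g\big[Z_{U\cup\{i\in Q:\,b_i=0\}}\big].
$$
For $i\in Q$ define
$$
\sigma_i=\begin{cases}
0&\text{if }b_i=0,\\
\operatorname{sgn}g_b(Z_i)&\text{if }b_i=1\text{ and }|g_b(Z_i)|\ge1,\\
*&\text{otherwise.}
\end{cases}
$$
If $b_i=1$, the function $g_b$ is determined by at most $n'+q-1\le n-k/2$ of the points, and $Z_i$ is not among them. By exchangeability, Lemma \ref{lem:fresh} and \eqref{eq:cond}, $\Pr(\sigma_i=*)\le\theta$. Conditionally on $Z$, the vector $\sigma$ therefore satisfies the assumptions of Lemma \ref{lem:free}, with a parameter $\delta(Z)$ whose mean is at most $\theta$.

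When $Z$ is flat, every free set $J'\subset Q$ is controlled. Indeed, let $(e_i)$ be its signs and fix $y$. Choose $b$ for which $\sigma_i=e_i$ on $\{i\in J':y_i=e_i\}$ and $\sigma_i=0$ on the rest of $J'$. Choose $b'$ for which $\sigma_i=e_i$ on $\{i\in J':y_i=-e_i\}$ and $\sigma_i=0$ on the rest of $J'$. Then $w=g_b-g_{b'}$ satisfies \eqref{eq:control}.

The value $\Delta(J')$ depends only on $Z_U$ and $Z_{J'}$, and flatness is invariant under permutations. By exchangeability, the left-hand side of \eqref{eq:block} is unchanged when $J$ is replaced by a uniform subset of $Q$ of the same cardinality, with $U$ kept fixed. Lemma \ref{lem:free} bounds it by $C|J|(\theta+(s/q)^{1/3})\le2C\theta|J|$. This proves \eqref{eq:block}.

Delete a smallest possible set from each block so as to make it controlled, and let $E$ be the union of the deleted sets. The estimate on $|E|$ follows from \eqref{eq:block}. Given $y\in\{-1,1\}^{[n']\setminus E}$, take one function satisfying \eqref{eq:control} for each block, and let $w\in\conv(G-G)$ be their average. For $i\in[n']\setminus E$,
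$$
y_iw(Z_i)\ge\frac{1-\tau-2\tau(L-1)}L\ge\frac1{2L}\ge a .
$$
Lemma \ref{lem:orthant} completes the proof.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:core}]
Note that $m'\le m$ and $N'\le2N$. Put
$$
n=N'-m'+1,\qquad e_0=\lfloor\eps^2m/32\rfloor,\qquad n'=N-m+1+e_0,\qquad\theta=c_1\eps^3\eta,
$$
where $c_1$ is a small constant fixed in Step 4. Then $n\le2N$ and $k=n-n'\ge\eps N-e_0\ge\eps N/2$.

\emph{Step 1: selecting a subsample.} Given $X_1,\dots,X_{N'}$, choose $S$ uniformly among the subsets of $[N']$ of cardinality $n$ for which $X_S$ is flat. If there are none, choose it uniformly among all the subsets of that cardinality. Let $Z=X_S$, listed in increasing order of the indices. The event that $Z$ is flat is exactly the event on the right-hand side of the theorem.

The selection rule commutes with permutations of the sample. Hence $S$ is uniformly distributed and $Z$ is exchangeable. Summing over the possible values of $S$ shows that $Z$ has density at most $e^\Lambda$ relative to $\mu^n$, where $\Lambda=\log\binom{N'}{m'-1}$.

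\emph{Step 2: verifying \eqref{eq:cond}.} We have $2\Lambda/k\le4\Lambda/(\eps N)$, and $\Lambda\le Nx\log(2e/x)$ for every $x$ with $(m'-1)/N\le x\le1$.

In case (a), take $x=\eta$ and $\lambda=8\log(2e/\eta)/(c_1\eps^4)\ge1$. Then $2\Lambda/(k\lambda)\le\theta/2$. Also $\beta e^\lambda\le\theta/2$ if the constant $C$ in the definition of $\beta$ is large enough.

In case (b), take $x=c\eps^5\eta/\log(2/\eta)$ and $\lambda=1$. Then $x\log(2e/x)\le C_1c\log(e/c)\,\eps^4\eta$. If $c$ is small enough, both $2\Lambda/k$ and $\beta(e-1)$ are at most $\theta/2$.

In both cases $a\ge\eps\theta^3/64$. Thus $\tau=c\eps^{11}\eta^3\le\eps a$ for small $c$, and Theorem \ref{thm:cube} applies.

\emph{Step 3: locating $Z_1,\dots,Z_{n'}$.} We claim that $|S\cap[N]|\ge n'$ with probability at least $1-\eps/2$. Let $\zeta$ be the number of indices in $[N']\setminus S$ that exceed $N$. Since $|S\cap[N]|=N-m'+1+\zeta$, what is needed is that $\zeta+m-m'\ge e_0$.

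This is automatic if $m-m'\ge e_0$. Otherwise $e_0\ge1$, so $m\ge32/\eps^2$, and $m'-1\ge m-e_0\ge m/2$. The variable $\zeta$ is hypergeometric. Its mean is $(m'-1)(N'-N)/N'\ge\eps m/4\ge2e_0$, and its variance is at most its mean. By Chebyshev's inequality,
$$
\Pr(\zeta<e_0)\le4/\E\zeta\le16/(\eps m)\le\eps/2 .
$$

\emph{Step 4: the correction.} Let $E$ be the set given by Theorem \ref{thm:cube}. By Markov's inequality,
$$
\Pr(Z\text{ is flat and }|E|>e_0)\le\frac{C\theta n'}{e_0+1}\le\frac{64C\theta}{\eps^2\eta}\le\frac\eps2,
$$
where $C$ is the constant of Theorem \ref{thm:cube} and $c_1$ is chosen small enough.

Assume that $Z$ is flat, that $|E|\le e_0$ and that $|S\cap[N]|\ge n'$. Let $g\in G$ satisfy $|g|\le\tau\le\eps a$ on $Z$. There is $w\in\conv(G-G)$ with $w(Z_i)=-g(Z_i)/\eps$ for every $i\in[n']\setminus E$. The function $g+\eps w$ vanishes at $X_i$ for at least $n'-e_0=N-m+1$ indices $i\le N$, as required.
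\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $R=(1+\eps)r$ and $G=\{h/(\kappa R):h\in H,\ \|h\|=R\}$. Since $H$ is convex and symmetric, there is nothing to prove if $G$ is empty. Apply Theorem \ref{thm:core} with $\eps/8$ in place of $\eps$. This changes only the absolute constants, and it uses at most $N'$ sample points.

If $\cS(N',m',R,\tau\kappa)$ fails, a function violating it can be scaled down to have norm $R$. So the event on the right-hand side of Theorem \ref{thm:core} occurs.

On the event on the left-hand side there is a function $h+(\eps/8)w$ with fewer than $m$ nonzero values on $X_1,\dots,X_N$, where $h\in H$, $\|h\|=R$, $w\in2H$ and $\|w\|\le2R$. Dividing it by $1+\eps/4$ produces a member of $H$ whose norm is at least
$$
\frac{1-\eps/4}{1+\eps/4}\,(1+\eps)r>r .
$$
Therefore $\cV(N,m,r)$ fails on that event.
\end{proof}

\section{Error estimates}\label{sec:error}

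\subsection{Noise and outliers}

Say that $f$ \emph{fits} a data vector $(y_i)$ with tolerance $(\sigma,k)$ if $|f(X_i)-y_i|\le\sigma$ for all but at most $k$ indices.

Let $m=2k+1\le N$. When $\cV(N,m,r)$ fails, two functions in $F$ at a distance larger than $r$ differ at no more than $2k$ sample points. Hence both fit one and the same data vector with tolerance $(0,k)$. So $\cV(N,m,r)$ is necessary if every noise-free data vector with $k$ outliers is to determine the function up to $r$. It turns out to be essentially sufficient for noisy data as well.

\begin{Corollary}
Let $m=2k+1$ and assume the conditions of Theorem \ref{thm:main} with choice (a). With probability at least $\Pr(\cV(N,m,r))-\eps$, the following is true for all $\sigma\ge0$ and $y\in\R^{N'}$. If $f,f_0\in F$ both fit $y$ with tolerance $(\sigma,k)$, then
$$
\|f-f_0\|\le\max\{(1+\eps)r,\ 2\sigma/(\tau\kappa)\}.
$$
\end{Corollary}

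\begin{proof}
We have $|f-f_0|\le2\sigma$ at all but at most $m-1$ sample points. On the event $\cS(N',m,(1+\eps)r,\tau\kappa)$ this gives the claim.
\end{proof}

\subsection{ERM with a general loss}

Fix $1\le m\le N$ and assume that $H$ satisfies the $(\kappa,c\eta)$ small-ball condition. Put
$$
\alpha=\frac{c\eta}{\log(2/\eta)},\qquad\tau_0=c\eta^3\kappa,
$$
where $c\le1/2$ is a small enough absolute constant. From here on the sample size is $n\ge2N$, and $P_n$ is the empirical mean.

\begin{Lemma}\label{lem:amplify}
If $r>\rho(N,m)$, then with probability at least $1-\exp(-2\alpha^2n)$, every $h\in H$ with $\|h\|\ge2r$ satisfies $|\{i\le n:|h(X_i)|>\tau_0\|h\|\}|\ge\alpha n$.
\end{Lemma}

\begin{proof}
We may assume that such functions exist. Let $D_n$ be the smallest of these cardinalities. Theorem \ref{thm:main}, with choice (b) and $\eps=1/4$, gives $\Pr(D_{2N}\ge m')\ge1/4$. Splitting the sample into groups of size $2N$ shows that
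$$
\E D_n\ge\lfloor n/(2N)\rfloor\, m'/4\ge2\alpha n .
$$
Changing one sample point changes $D_n$ by at most $1$, and the bounded differences inequality applies.
\end{proof}

A \emph{loss} is an even convex function $\ell:\R\to[0,\infty)$ that vanishes only at $0$. Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$ and let $\hat f$ minimize $P_n\ell(f(X)-Y)$ in $F$. Fix $f^*\in F$, usually the risk minimizer, and put $\xi=f^*(X)-Y$. For a differentiable loss, let $r_M(\vartheta,\delta)$ be the infimum of the $s>0$ for which
\begin{equation}\label{eq:mult}
\sup_{f\in F,\ \|f-f^*\|\le s}\big|(P_n-\E)\,\ell'(\xi)(f-f^*)(X)\big|\le\vartheta s^2
\end{equation}
with probability at least $1-\delta$. This is the multiplier parameter of \cite{Men}, before symmetrization. By the convexity of $F$, every $s>r_M(\vartheta,\delta)$ has the same property.

\begin{Theorem}\label{thm:erm}
Under the assumptions above:
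\begin{enumerate}
\item Let $r>\rho(N,m)$. With probability at least $1-\exp(-2\alpha^2n)$, simultaneously for all losses,
$$
\|\hat f-f^*\|\le\max\{2r,\ 2\sigma_\ell/(\alpha\tau_0)\},
$$
where $\sigma_\ell\ge0$ is defined by $\ell(\sigma_\ell)=P_n\ell(\xi)$.
\item Assume that $\ell$ is differentiable, and strongly convex on $[-\gamma,\gamma]$ with constant $\kappa_1$. Assume also that $\Pr(|\xi|>\gamma/2)\le\alpha/4$ and that $\E\ell'(\xi)(f-f^*)(X)\ge0$ for every $f\in F$. Put $\vartheta=\alpha\kappa_1\tau_0^2/8$. If
$$
\max\{2\rho(N,m),\ r_M(\vartheta,\delta)\}<s\le\gamma,
$$
then $\|\hat f-f^*\|<s$ with probability at least $1-\delta-2\exp(-\alpha^2n/8)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(1) Let $h=\hat f-f^*$. Since $\ell$ is even and convex,
$$
P_n\ell(h/2)\le\tfrac12P_n\ell(\xi+h)+\tfrac12P_n\ell(\xi)\le\ell(\sigma_\ell).
$$
If $\|h\|\ge2r$, then on the event of Lemma \ref{lem:amplify} the left-hand side is at least $\alpha\ell(\tau_0\|h\|/2)\ge\ell(\alpha\tau_0\|h\|/2)$. The claim follows because $\ell$ is strictly increasing on $\R_+$.

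(2) We use the decomposition of the excess loss from \cite{Men}. By Hoeffding's inequality, with probability at least $1-\exp(-\alpha^2n/8)$ there are at most $\alpha n/2$ indices with $|\xi_i|>\gamma/2$. Intersect this event with \eqref{eq:mult} and with the event of Lemma \ref{lem:amplify} for $r=s/2$.

Let $h=f-f^*$ have norm $s$. For at least $\alpha n/2$ indices, $|\xi_i|\le\gamma/2$ and $|h(X_i)|>\tau_0s$. Since $\tau_0s\le\gamma/2$, at those indices
$$
\ell(\xi_i+h(X_i))-\ell(\xi_i)-\ell'(\xi_i)h(X_i)\ge\tfrac12\kappa_1\tau_0^2s^2 .
$$
At the other indices the left-hand side is nonnegative. Therefore
$$
P_n\ell(\xi+h)-P_n\ell(\xi)\ge2\vartheta s^2-\vartheta s^2>0 .
$$
The empirical excess risk is convex and vanishes at $f^*$. It is thus positive whenever $\|f-f^*\|\ge s$.
\end{proof}

The second part is the estimation bound of \cite[Theorem 5.8]{Men}, with the diameter of the version space in place of $r_Q$. It covers the squared loss, and the Huber loss whose parameter $\gamma$ is at least $\max\{4\|\xi\|_{L_2}/\sqrt\alpha,\,s\}$.

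\section{Examples}\label{sec:examples}

\subsection{A mixture of two measures}

Let $p=4\eta\le1/2$ and $0<b\le1/16$. Consider $X=(g,Z)\in\R\times\R^d$, where $g$ is a standard gaussian variable, independent of everything else. With probability $p$ the point is \emph{tame}, and $Z$ is uniform on $[-\sqrt3,\sqrt3]^d$. Otherwise it is \emph{wild}, and $Z$ is a standard gaussian vector. The vector $X$ is isotropic and subgaussian with an absolute constant. It is a mixture of two isotropic log-concave vectors, so its linear functionals satisfy the $(\kappa,2\kappa)$ small-ball condition for every $\kappa$.

Let $H$ be the class of functionals indexed by $[-1,1]\times bB_1^d$, where $B_1^d$ is the unit ball of $\ell_1^d$, and let $F=H/2$. We need two observations.

First, with probability at least $1/2$, at least $m$ of the first $N$ points are tame and have $|g_i|\ge1/2$. If $(t,w)\in H$ vanishes at one of them, then $|t|\le2\sqrt3\,b$. Hence
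$$
\rho(N,m)\le5b .
$$

Second, fix $n$ and $A$ and let $d\to\infty$. With probability tending to $1$, for every choice of signs $(y_i)$ on the wild points among $X_1,\dots,X_n$ there is a coordinate $j$ with $y_iZ_{ij}\ge A$ at all of them. As $A$ is arbitrary, Lemma \ref{lem:orthant} shows that with probability tending to $1$ some $h_0=(1,w_0)\in H$ vanishes at every wild point.

\begin{itemize}
\item \emph{The parameter $r_Q$ can be far too large.} The gaussian mean width of $B_1^d$ tends to infinity. So, for any given sample size, the gaussian fixed point and $r_Q$ are at least $1$ when $d$ is large. On the other hand, with $\eta=1/8$, Theorem \ref{thm:erm} bounds the error of ERM by $C(b+\sigma_\ell)$, and $b$ is arbitrarily small.

\item \emph{The number of large coordinates cannot be increased.} The function $h_0$ has norm at least $1$ and is nonzero only at the tame points. These form a fraction of about $4\eta$ of the sample, however large $n$ is. In particular, the ordinary version space ($m=1$) does not yield a lower bound on a fixed proportion of the coordinates.

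\item \emph{The condition $\beta\lesssim\eta$ is needed.} Multiply the tame points by a small $\omega>0$. Zeros are unchanged, and norms are multiplied by a factor in $[2^{-1/2},1]$. The $(\eta/2,5\eta)$ small-ball condition still holds. However, $|h_0(X_i)|\le\omega(|g_i|+1)$ on the entire sample, and $\omega$ is arbitrary. So no choice of $\tau>0$ is possible.

\item \emph{Noise is amplified by a power of $1/\eta$.} Return to the original measure. Let $Y=g/2$ at tame points and $Y=0$ at wild ones, and use the squared loss. Then $f^*=(p/2,0)$ and $\|\xi\|_{L_2}\le\sqrt\eta$. The residuals of $h_0/2\in F$ vanish at the wild points and are at most $\sqrt3\,b/2$ at the tame ones. If $T$ is the set of tame indices, the minimizer $\hat f=(\hat t,\hat w)$ therefore satisfies
$$
|\hat t-1/2|\Big(\sum_{i\in T}g_i^2\Big)^{1/2}\le\sqrt3\,b\,|T|^{1/2}.
$$
For large $n$, and then large $d$, it follows that with high probability
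$$
\|\hat f-f^*\|\ge\tfrac14-2b\ge\tfrac18\ge\frac{\|\xi\|_{L_2}}{8\sqrt\eta},
$$
although $\rho(N,m)\le5b$.
\end{itemize}

\subsection{The role of $\eps$}

\begin{itemize}
\item \emph{Additional sample points are needed in case (a).} Let $X$ be standard gaussian in $\R^d$, let $F$ consist of all linear functionals, and take $N=2d-1$ and $m=d$. Then $\cV(N,m,r)$ holds almost surely for every $r$. The smallest singular value of the matrix with rows $X_1,\dots,X_d$ tends to $0$ in probability \cite{Edelman}. Hence $\Pr(\cS(N,m,r,\tau))\to0$ for every fixed $\tau>0$.

\item \emph{The class must be enlarged in Theorem \ref{thm:core}.} Let $Z$ be uniform on $[-\sqrt3,\sqrt3]^d$, let $0<\omega<1$ and consider the convex class
$$
F=\{t+\langle w,Z\rangle:\ 0\le t\le1,\ \sqrt3\|w\|_1\le(1-\omega)t\}.
$$
Affine functions $h$ of $Z$ satisfy the $(\kappa,C\kappa^{2/3})$ small-ball condition: use the bound on the density if $\|w\|_2\ge\kappa^{1/3}\|h\|$, and Chebyshev's inequality otherwise. Every nonzero member of $F$ is positive everywhere, so the version space of $0$ is trivial after a single observation. Yet for fixed $n$ and large $d$, with high probability there is $j$ with $Z_{ij}\le-\sqrt3(1-\omega)$ for all $i\le n$. The function $z\mapsto1+(1-\omega)z_j/\sqrt3$ belongs to $F$, has norm at least $1$, and is at most $2\omega$ on the sample. Thus the version space of a single function in $F$ does not control stability at that function. By Theorem \ref{thm:core}, its version space in $F+\eps(F-F)$ does.
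\end{itemize}

\begin{footnotesize}
\begin{thebibliography}{99}
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, \emph{Inf. Inference} 3 (2014).
\bibitem{BM} D. Bartl and S. Mendelson, Do we really need the Rademacher complexities?, arXiv:2502.15118.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{CM} J. Cahill and D. G. Mixon, Robust width: a characterization of uniformly stable and robust compressed sensing, arXiv:1408.4409.
\bibitem{Edelman} A. Edelman, Eigenvalues and condition numbers of random matrices, \emph{SIAM J. Matrix Anal. Appl.} 9 (1988).
\bibitem{Elton} J. Elton, Sign-embeddings of $\ell_1^n$, \emph{Trans. Amer. Math. Soc.} 279 (1983).
\bibitem{Flinth} A. Flinth, A geometrical stability condition for compressed sensing, arXiv:1510.08241.
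\bibitem{Gordon} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\R^n$, Lecture Notes in Math. 1317, Springer, 1988.
\bibitem{GKKMR} O. Gu\'edon, F. Krahmer, C. K\"ummerle, S. Mendelson and H. Rauhut, On the geometry of polytopes generated by heavy-tailed random vectors, arXiv:1907.07258.
\bibitem{KS} F. Koehler and Y. Sohn, Universality and sharp thresholds for ellipsoid fitting, arXiv:2608.27372.
\bibitem{KM} V. Koltchinskii and S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, \emph{Int. Math. Res. Not.} (2015).
\bibitem{Men-diam} S. Mendelson, A remark on the diameter of random sections of convex bodies, arXiv:1312.3608.
\bibitem{Men-LwC} S. Mendelson, Learning without concentration, arXiv:1401.0304.
\bibitem{Men} S. Mendelson, Learning without concentration for general loss functions, arXiv:1410.3192.
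\bibitem{Men-ext} S. Mendelson, Extending the scope of the small-ball method, arXiv:1709.00843.
\bibitem{MV} S. Mendelson and R. Vershynin, Entropy and the combinatorial dimension, \emph{Invent. Math.} 152 (2003).
\bibitem{Mon} A. Montanari, Estimating random variables from random sparse observations, \emph{Eur. Trans. Telecommun.} 19 (2008).
\bibitem{OT} S. Oymak and J. A. Tropp, Universality laws for randomized dimension reduction, with applications, \emph{Inf. Inference} 7 (2018).
\bibitem{Pajor} A. Pajor, \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}, Hermann, 1985.
\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, \emph{Proc. SODA}, 2012.
\bibitem{RV} M. Rudelson and R. Vershynin, Small ball probabilities for linear images of high-dimensional distributions, \emph{Int. Math. Res. Not.} (2015).
\bibitem{Tal} M. Talagrand, The Glivenko--Cantelli problem, \emph{Ann. Probab.} 15 (1987).
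\bibitem{Tropp} J. A. Tropp, Convex recovery of a structured signal from independent random linear measurements, arXiv:1405.1102.
\bibitem{Wein} T. Weinberger, Subspace uncertainty and sharp sampling thresholds on the Boolean cube, arXiv:2610.12358.
\bibitem{Woj} P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, \emph{Found. Comput. Math.} 10 (2010).
\end{thebibliography}
\end{footnotesize}

\end{document}
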